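# How Many Experts Are Too Many? An Exact Risk Law for Top-1 Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been conjectured that a Mixture-of-Experts (MoE) layer with too many experts must have high test error. We compute the limiting test error of a top-1 MoE with $M=N^{1+\delta}$ multilayer perceptron (MLP) experts, trained by one pass of gradient descent on $N$ examples. The result covers every compactly supported distribution with a continuous label probability. The error is an explicit staircase in $\delta$ that rises from the Bayes risk to the nearest-neighbor risk. For two-layer ReLU experts the steps are at $M=N^{1+1/(2r)}$, $r=1,2,\dots$, whatever the distribution. On the clustered data for which the conjecture was posed, we show that it is false when noise patches are shorter than the longest signal, and true at a fixed router learning rate when they are longer. We also prove that under label noise, load balancing multiplies the samples needed to learn a single bit by $M/\log M$.

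## Introduction

A sparse MoE layer sends each input to a few of its $M$ experts, so its capacity grows with $M$ at little cost per example (Shazeer et al. 2017; Fedus, Zoph, and Shazeer 2022). This raises the question of how the test error of the trained layer depends on $M$.

Dang et al. studied this question for top-1 routing with MLP experts, on the clustered data of Chen et al. (2022). They gave an interval of expert counts for which gradient descent succeeds. As their main open problem (their Theorem 2), they conjectured that there is a bound $B$ such that the test error is $\Omega(1)$ for all $M\ge B$.

The conjecture is natural, since an expert that sees only a few examples cannot learn much. However, the router can still *select* among such experts. We show that for a test input $x$, it selects an expert that saw exactly $r$ examples, all close to $x$ and all with the same label. The layer then predicts that label. The integer $r$ falls as $M$ grows, so adding experts shrinks the vote behind each prediction.

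Our contributions are as follows. (i) We determine $r$, and hence the exact limiting test error, for general distributions and experts (Theorem 1). (ii) We disprove the conjecture in its original setting and find the noise level above which it becomes true (Theorem 2). (iii) We prove a lower bound for every $M$ and $N$ and for arbitrary routers with limited expert capacity (Theorem 3).

## Related Work

**Mixture of Experts.** The architecture goes back to Jacobs et al. (1991), and layers with a million small experts have been trained (He 2024). Experiments show that MoE models can overfit when experts are many or data are repeated (Xie et al. 2023; Jha et al. 2026).

**Theory of MoE Models.** The closest works are Chen et al. (2022) and Dang et al., whose training algorithm we use. Further training guarantees appear in Kawata et al. (2025), Liao and Kyrillidis (2025), and Candocia, Varma, and Davenport (2026). These give sufficient conditions for success on structured data. Zoubeirou a Mayaki (2026) and Ghosh, Nguyen, and Rinaldo (2026) bound the risk of empirical risk minimizers. The latter also prove a minimax lower bound linear in $M$, for targets made of $M$ different experts. Theorem 1 instead gives the exact limiting risk of the gradient-trained layer, and Theorem 3 applies even when one expert represents the target.

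**Borrowed Ideas.** The top of our staircase is the risk computed by Cover and Hart (1967), and the behavior is tempered overfitting in the sense of Mallinar et al. (2022). Lemma 1 adapts the gauge argument of Nishimori (1981). Ng (2004) used the symmetry of a learning algorithm to prove lower bounds. Our counting of experts follows the random energy model (Derrida 1981). Theorem 2 uses the principle that a large heavy-tailed sum comes from one large term (Nagaev 1969).

## Preliminaries

### Data distribution

Labels lie in $\{\pm1\}$. Write $q(x)=\mathbb P(y=1\mid x)$, and let $R^*=\mathbb E\min(q,1-q)$ be the Bayes risk.

**Definition 1.** *A distribution is* regular *if the support $\mathcal X$ of $x$ lies in the unit sphere of $\mathbb R^D$, contains no antipodal pair, and $q$ is continuous on $\mathcal X$. It is* noiseless *if $q\in\{0,1\}$ on $\mathcal X$.*

The normalization $x\mapsto (x,1)/\|(x,1)\|$ makes any compactly supported distribution with continuous $q$ regular.

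**Definition 2** (Chen et al. 2022). *Let $v_1,\dots,v_K,c_1,\dots,c_K\in\mathbb R^d$ be orthonormal. Draw a uniform pair $k\ne k'$, uniform signs $y,\epsilon$, and amplitudes $\alpha,\beta,\gamma\in[C_1,C_2]$ with $C_1>0$, all independently. A* clustered *input consists of $P$ patches in uniformly random order: the signal patches $y\alpha v_k$, $\beta c_k$, $\epsilon\gamma v_{k'}$, and $P-3$ independent noise patches drawn from $\mathcal N(0,\sigma_p^2I_d/d)$.*

### Architecture

The router has scores $h_m(x)=\langle\theta_m,x\rangle$ and softmax weights $\pi_m(x)$. A test input goes to $m(x)=\arg\max_m h_m(x)$, with ties broken by index. The prediction is $\hat y(x)=\operatorname{sign}f(x;w_{m(x)})$. We write $\mathrm{Err}=\mathbb P(y\hat y(x)\le0)$, where the probability also covers the training run.

**Definition 3.** *An* expert family of degree $\kappa>0$ *is a continuous function $f(x;w)$ of a unit vector $x$ and weights $w\in\mathbb R^{d_w}$ with three properties.*

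1. *Some orthogonal involution $Q$ satisfies $f(x;Qw)=-f(x;w)$ and $\nabla f(x;Qw)=-Q\nabla f(x;w)$.*
2. *As $s\to\infty$, $s^{-\kappa}f(x;s\omega)$ converges to a limit $\varphi(x;\omega)$, uniformly over unit vectors $x,\omega$.*
3. *The value $\rho=\max_{\|\omega\|=1}\varphi(x;\omega)$ is positive and independent of $x$.*

A fully connected ReLU or GELU network with $\kappa$ trained layers is an example. There $Q$ negates the output layer, and property 3 follows by rotating the first layer. The cubic network $\sum_j\langle w_j,x\rangle^3$ has degree 3, with $Q=-I$.

On clustered data we use the experts of Dang et al.,
$$f(x;w)=\sum_{j\le J}\sum_{p\le P}\langle w_{j,p},x^{(p)}\rangle^3 .\tag{1}$$
Their initial weights may be independent, or tied across patches as $w_{j,1}=\dots=w_{j,P}$.

### Training Algorithm

**Algorithm 1** (Chen et al. 2022). The inputs are rates $\eta,\eta_r>0$, a scale $\sigma_0$, and $T$ batches of size $n$.

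1. Initialize the experts independently with $\mathcal N(0,\sigma_0^2)$ entries, and set every $\theta_m=0$.
2. For each batch in turn:
   - Draw independent $u_{m,i}\sim\mathrm{Unif}[0,1]$, and send example $i$ to $m_i=\arg\max_m\{h_m(x_i)+u_{m,i}\}$.
   - Compute the *margins* $a_i=y_if(x_i;w_{m_i})$ and the loss $\mathcal L=\frac1n\sum_i\ell(\pi_{m_i}(x_i)a_i)$, where $\ell(z)=\log(1+e^{-z})$.
   - Set $w_m\leftarrow w_m-\eta\nabla_{w_m}\mathcal L/\|\nabla_{w_m}\mathcal L\|$ and $\theta_m\leftarrow\theta_m-\eta_r\nabla_{\theta_m}\mathcal L$. An expert with zero gradient does not move.

In *full-batch* training all batches are the same sample. In *one-pass* training they hold $N=nT$ independent examples. The two coincide when $T=1$.

Our main tool applies to a much wider class of procedures.

**Definition 4.** *Consider experts with property 1, initialized independently from a $Q$-invariant law. A one-pass procedure is* margin-driven *if the following hold.*

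1. *Each example goes to at most one expert, chosen from the inputs, the margins of earlier batches, and independent randomness. The final map $m(\cdot)$ is computed from the inputs, all margins, and that randomness.*
2. *Each expert is updated from its own examples and this information, current margins included. With the information held fixed, replacing $w_m^{(0)}$ by $Qw_m^{(0)}$ and negating that expert's labels replaces every $w_m^{(t)}$ by $Qw_m^{(t)}$.*

One-pass Algorithm 1 is margin-driven, because the flip turns $y\nabla f$ into $Q\,y\nabla f$. The definition also allows nonlinear routers, load-balancing losses, capacity limits, momentum and weight decay.

**Lemma 1** (Flip identity). *Let $I_m$ be the set of examples sent to expert $m$, and let $\Lambda_m=\sum_{i\in I_m}y_i\operatorname{logit}q(x_i)\in(-\infty,\infty]$. For every margin-driven procedure and every $x$,*
$$\mathbb E[\hat y(x)]=\mathbb E\big[\hat y(x)\tanh(\Lambda_{m(x)}/2)\big].$$

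So a prediction is only as reliable as the labels seen by the one expert that makes it, however much data the router has seen.

## Main Results

### Test Error Is a Staircase in the Expert Count

For integers $r\ge1$ define
$$R_r=\mathbb E\left[\frac{q(1-q)^r+(1-q)q^r}{q^r+(1-q)^r}\right],\qquad \frac1{\delta_r}=r-1+\frac{1}{1-\left(\frac r{r+1}\right)^{2/\kappa}} .$$
Here $R_r$ is the risk of predicting with $r$ independent labels drawn at $x$, conditioned to agree. The thresholds $\delta_r$ decrease to zero. For $\kappa=2$ they equal $1/(2r)$.

**Theorem 1.** *Fix a regular distribution, an expert family of degree $\kappa$, and $\sigma_0>0$. Run one-pass Algorithm 1 with $N\to\infty$, $M\ge N$, $\eta=O(1)$, and $\log(M/N)/\log N\to\delta\in[0,\infty]$. If $T>1$, assume $\eta_r\le n(\log N)^{-1-\kappa/2}$. If $T>1$ and $\delta=0$, also assume $\eta\le(\log N)^{-1/2}$.*

- *(a) If $\delta>\delta_1$, then $\mathrm{Err}\to R_1$. If $\delta_r<\delta<\delta_{r-1}$, then $\mathrm{Err}\to R_r$.*
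- *(b) If $\delta=0$ and $0<q<1$ on $\mathcal X$, then $\mathrm{Err}\to R^*$.*
- *(c) If the distribution is noiseless, then $\mathrm{Err}\to0$ for every $\delta$.*

The top step $R_1=\mathbb E[2q(1-q)]\le2R^*$ is the nearest-neighbor risk. In general,
$$R_r-R^*=\mathbb E\,\frac{|2q-1|}{1+e^{r|\operatorname{logit}q|}}\le\frac1{2er}.$$
Every step is therefore a strict increase unless $q\in\{0,\frac12,1\}$ almost surely. Yet no number of experts more than doubles the Bayes risk.

For a single gradient step, having polynomially fewer experts than examples can also fail.

**Proposition 1.** *For every expert family there is a noiseless regular distribution with the following property. If $T=1$, $\eta=O(1)$ and $M=N^{a+o(1)}$ with $0<a<1$, then $\liminf\mathrm{Err}\ge1/4$.*

Thus for $T=1$, the only exponent $a>0$ at which $M=N^a$ reaches the Bayes risk on all the distributions in (b) and (c) is $a=1$.

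The staircase does not require more experts than training examples. It is enough to have more experts than examples *of one cluster*.

**Corollary 1.** *Use the cubic experts $\sum_j\langle w_j,x\rangle^3$. Suppose $N$ positions of the training stream hold independent examples from a fixed regular distribution on a subspace $\mathcal E$. Let the other positions, however many, hold arbitrary fixed examples orthogonal to $\mathcal E$. Then Theorem 1 holds for the error on that distribution, with this $N$.*

### The Conjectured Upper Bound Depends on the Noise Level

For clustered data, let $\bar\alpha,\bar\beta,\bar\gamma$ be the upper ends of the supports of the amplitudes, and let $\bar b=\max(\bar\alpha,\bar\beta,\bar\gamma)$. We assume that for some $c_0>0$, almost surely,
$$(\alpha-\gamma)(\bar\gamma-\bar\alpha)\le\beta\bar\beta-c_0 .\tag{2}$$
This holds when $\alpha$ and $\gamma$ have the same law, which is the case that Chen et al. (2022) prove hard for a single convolutional expert.

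**Theorem 2.** *Fix $K\ge2$, $P\ge4$, $J\ge1$, $\sigma_p>0$, and amplitude laws satisfying (2). Run full-batch Algorithm 1 with the experts (1), under tied or independent initialization. Let $d,n\to\infty$ with $nT\le\mathrm{poly}(d)$, $\eta=O(\sigma_0)$ and $\eta T\le\sigma_0\sqrt d$, where $n,T,\eta,\sigma_0$ do not depend on $M$.*

- *(a) Suppose $\sigma_p<\bar b$, and either $\eta_r$ does not depend on $M$ or $\eta_r=\Theta(M^2)\eta$. Then $\lim_{d\to\infty}\limsup_{M\to\infty}\mathrm{Err}=0$.*
- *(b) Suppose $\sigma_p>\bar b$ and $\eta_r$ does not depend on $M$. Then $\lim_{d\to\infty}\limsup_{M\to\infty}|\mathrm{Err}-\frac12|=0$.*

Part (a) disproves the conjectured lower bound on test error, including under the router learning rate prescribed by Dang et al. The amplitudes in their experiments satisfy (2), with $\sigma_p=1<3=\bar b$. Part (b) shows that the conjecture becomes true above the threshold, where accuracy falls to chance.

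Their conjecture also displays an inequality for an individual expert. For a typical expert it holds trivially once $M\gg nT$, since that expert is never trained. Part (a) shows that it does not carry over to the layer.

### Load Balancing Makes Every Expert Learn Alone

**Theorem 3.** *Let the distribution be arbitrary, with $|\operatorname{logit}q|\le b$. If a margin-driven procedure gives each expert at most $\bar n$ examples, then*
$$\mathrm{Err}-R^*\ge\frac{1-2R^*}{1+e^{\Gamma}},\qquad \Gamma=\min\Big\{b\bar n,\;b\sqrt{2\bar n\log(2M)}+\tfrac12b^2\bar n\Big\}.$$

With a fixed capacity factor, $\bar n=O(N/M)$. The layer then gains only a vanishing share of the Bayes advantage over guessing whenever $N=o(b^{-2}M/\log M)$. This holds even when $\operatorname{logit}q\equiv\pm b$ with $b\le1$, where a majority vote needs only $O(b^{-2})$ examples. A remark after the proof shows that the factor $M/\log M$ is sharp for small $b$.

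## Numerical Illustration

The table evaluates Theorem 1 for two-layer ReLU experts, on a noiseless regular distribution whose labels are then flipped with probability $0.1$. The entries are limits computed from the formula, not experimental results.

| Expert count | Vote size $r$ | Test error |
|---|---|---|
| $M=N$ | $\to\infty$ | 10% |
| between $N^{7/6}$ and $N^{5/4}$ | 3 | 10.11% |
| between $N^{5/4}$ and $N^{3/2}$ | 2 | 10.98% |
| above $N^{3/2}$ | 1 | 18% |

## Conclusion and Discussion

There is no universal upper bound on the number of experts. When experts see too little data to specialize, the router turns the layer into a local voting rule. Further experts then do harm by shrinking the vote under label noise, or by letting the router select experts that fit input noise.

**Future Work.** Theorem 1 fixes the dimension and the width, and it rests on Gaussian extremes, so we expect slow convergence. We have not proved the staircase for repeated epochs, nor evaluated it at the thresholds $\delta_r$. Theorem 2 fixes $J$ and takes $M\to\infty$ first, so it does not locate $B$. The flip identity does not cover top-2 routing or shared trainable layers, and it would be useful to know whether gradient descent can use them to escape Theorem 3.

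## References

Candocia, A.; Varma, A.; and Davenport, M. 2026. Provably learning mixtures of linear experts. arXiv:2611.05184.

Chen, Z.; Deng, Y.; Wu, Y.; Gu, Q.; and Li, Y. 2022. Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*.

Cover, T.; and Hart, P. 1967. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13(1).

Dang, H. D.; Au Yeung, T. S.; Yang, J.; Cheung, K. C.; and See, S. On the impact of expert count in mixture of experts.

Derrida, B. 1981. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24(5).

Fedus, W.; Zoph, B.; and Shazeer, N. 2022. Switch transformers. *JMLR*, 23(120).

Ghosh, S.; Nguyen, H.; and Rinaldo, A. 2026. Sparsity saves compute, not samples. arXiv:2610.15039.

He, X. O. 2024. Mixture of a million experts. arXiv:2407.04153.

Jacobs, R.; Jordan, M.; Nowlan, S.; and Hinton, G. 1991. Adaptive mixtures of local experts. *Neural Computation*, 3(1).

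Jha, A.; Li, M.; Leskovec, J.; Liang, P.; and Zettlemoyer, L. 2026. Data scarcity and model sparsity. arXiv:2609.11917.

Kawata, R.; Matsutani, K.; Kinoshita, Y.; Nishikawa, N.; and Suzuki, T. 2025. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. *ICML*.

Liao, F.; and Kyrillidis, A. 2025. Guided by the experts. arXiv:2510.07205.

Mallinar, N.; et al. 2022. Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*.

Nagaev, A. V. 1969. Integral limit theorems taking large deviations into account when Cramér's condition does not hold. *Theory of Probability and Its Applications*, 14.

Ng, A. 2004. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*.

Nishimori, H. 1981. Internal energy, specific heat and correlation function of the bond-random Ising model. *Progress of Theoretical Physics*, 66(4).

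Shazeer, N.; et al. 2017. Outrageously large neural networks. arXiv:1701.06538.

Xie, Y.; Huang, S.; Chen, T.; and Wei, F. 2023. MoEC: Mixture of expert clusters. *AAAI*.

Zoubeirou a Mayaki, M. 2026. Generalization and scaling laws for mixture-of-experts transformers. arXiv:2604.09175.

## Proof of Main Results

### Notations

We write "whp" for "with probability $1-o(1)$", and $c$ for a positive constant that may change between lines. Extend $\varphi(x;\cdot)$ homogeneously with degree $\kappa$. It is continuous, and $|\varphi(x;w)|\le\rho\|w\|^\kappa$.

Put $\lambda=\eta_r/(2nM)$ and $\chi_i=-2M\pi_{m_i}(x_i)\,\ell'(\pi_{m_i}(x_i)a_i)$. Example $i$ adds $\lambda\chi_ia_i(\mathbb 1\{m_i=m\}-\pi_m(x_i))x_i$ to $\theta_m$. Adding a common vector to all $\theta_m$ changes neither the routing nor the softmax. We may therefore take $h_m=\lambda S_m$, where
$$S_m(x)=\sum_{i}\chi_ia_i\Big(\mathbb 1\{m_i=m\}+\tfrac1M-\pi_m(x_i)\Big)\langle x_i,x\rangle .\tag{3}$$
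The sum runs over the examples processed so far, and each term is evaluated at its own step.

### Flip Identity

*Proof of Lemma 1.* Fix $m$. Let $\tau$ be the map on the sample space that replaces $w_m^{(0)}$ by $Qw_m^{(0)}$ and negates $y_i$ for $i\in I_m$.

We claim that $\tau$ replaces each $w_m^{(t)}$ by $Qw_m^{(t)}$ and preserves all assignments, all margins and all other experts. Suppose this holds before batch $t$. That batch is then assigned in the same way. Its margins are the same, because $(-y)f(x;Qw)=yf(x;w)$. Condition 2 of Definition 4 completes the induction.

Let $\mathbb P_0$ be the law under which the labels are independent uniform signs. On each event $\{I_m=I\}$, the map $\tau$ is a fixed measure-preserving involution that sends the event to itself. Hence $\tau$ preserves $\mathbb P_0$.

Let $W=\prod_{i\in I_m}\mathbb P(y_i\mid x_i)$ and $W'=W\circ\tau$. The true law has density $ZW$ with respect to $\mathbb P_0$, where $Z\circ\tau=Z$. Put $G=(W-W')/(W+W')$, with $0/0=0$. Almost surely under the true law, $G=\tanh(\Lambda_m/2)$.

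Both $G$ and $\Phi=\mathbb 1\{m(x)=m\}\hat y(x)$ change sign under $\tau$. Averaging each integrand with its image under $\tau$ gives
$$\mathbb E[\Phi]=\tfrac12\mathbb E_0[Z(W-W')\Phi]=\tfrac12\mathbb E_0[Z(W+W')G\Phi]=\mathbb E[G\Phi].$$
Summing over $m$ proves the lemma. □

### Initialization properties

Lemmas 2–6 assume the hypotheses of Theorem 1. Let $L=\log N$, and define
$$E(r)=\log\frac{M(N/M)^r}{r!},\qquad \bar r=\max\{r\ge1:E(r)\ge-L\},\qquad V=\max_{r\ge1}\,rE(r)_+^{\kappa/2}.$$
Let $r^*$ attain $V$. Informally, $e^{E(r)}$ experts receive $r$ examples, and the largest of their weight norms is of order $\sqrt{E(r)}$.

**Lemma 2.** *We have $\bar r=O(L/\log L)$, and $\bar r=O(1)$ if $\delta>0$. Moreover $V\ge c\bar rL^{\kappa/2}$, $r^*\le\bar r$ and $E(r^*)\ge cL$.*

*Proof.* Since $E(r)=L-(r-1)\log(M/N)-\log r!$, the bounds on $\bar r$ follow from $E(\bar r)\ge-L$. The sequence $E$ is concave and decreasing with $E(1)=L$, so $E(\lceil\bar r/4\rceil)\ge L/2$. This gives the bound on $V$. Finally, $E(r^*)>0$ gives $r^*\le\bar r$, and then $E(r^*)^{\kappa/2}\ge V/\bar r$. □

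Call example $i$ *possible* for expert $m$ if $u_{m,i}\ge\max_{m'\ne m}u_{m',i}-1/M$. Call it *certain* for $m$ if $u_{m,i}>\max_{m'\ne m}u_{m',i}+1/M$. These events depend only on the routing noise. Their probabilities satisfy
$$p_{\rm pos}=\int_0^1\min(1,u+1/M)^{M-1}du\le\frac2M,\qquad p_{\rm cer}=\frac{(1-1/M)^M}{M}\ge\frac1{4M}.\tag{4}$$

An example is possible for two given experts $m,m'$ with probability at most $6/M^2$. Indeed, it must be possible for $m$ when $m'$ is removed, which has probability at most $3/M$. In addition, $u_{m',i}$ must lie within $1/M$ of $u_{m,i}$.

**Lemma 3.** *Whp no expert has more than $\bar r$ possible examples, and every expert with at least $r\ge1$ possible examples satisfies*
$$\|w_m^{(0)}\|^2\le2\sigma_0^2\big(E(r)_++L/\sqrt{\log L}\big).$$

*Proof.* The expected number of experts with at least $r$ possible examples is at most $M\binom Nr(2/M)^r\le2^re^{E(r)}$. For $r=\bar r+1$ this is $o(1)$.

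The initial weights are independent of the routing noise, and $\mathbb P(\|w\|^2>2\sigma_0^2s)=O((1+s)^{d_w/2}e^{-s})$. The expected number of violations over all $r\le\bar r$ is therefore $O(\bar r2^{\bar r}L^{d_w/2}e^{-L/\sqrt{\log L}})$. This is $o(1)$ by Lemma 2. □

### Exploration Lasts Throughout Training

**Lemma 4.** *On the event of Lemma 3, for large $N$, each $I_m$ contains all examples certain for $m$ and only examples possible for $m$. At the end of training, uniformly in $m$ and $x\in\mathcal X$,*
$$S_m(x)=\sum_{i\in I_m}y_i\varphi(x_i;w_m^{(0)})\langle x_i,x\rangle+o(V).\tag{5}$$
*If $I_m\ne\emptyset$, then also $f(x;w_m^{(t)})=\varphi(x;w_m^{(0)})+o(L^{\kappa/2})$, uniformly in $m$, $x$ and $t$.*

*Proof.* We show by induction that $|h_m(x)|\le1/(2M)$ for all $m$ and $x\in\mathcal X$ whenever a batch is routed. This holds for the first batch, which is all that is needed if $T=1$.

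Suppose it holds for the batches so far. The claim about $I_m$ then holds for these batches, and $\pi_m(x_i)=1/M+O(M^{-2})$. Each expert has moved by at most $\eta\min(T,\bar r)=o(\sqrt L)$, and each visited expert started with norm $O(\sqrt L)$. Property 2 of Definition 3 and the uniform continuity of $\varphi$ on bounded sets give the estimate for $f$. In particular, $|a_i|=O(L^{\kappa/2})$ and $\chi_i=1+o(1)$.

The terms $1/M-\pi_m(x_i)$ contribute $O(NL^{\kappa/2}/M^2)=o(1)$ to (3). So (5) holds for the examples so far, with error $o(\bar rL^{\kappa/2})=o(V)$. If $T>1$, the assumption on $\eta_r$ gives
$$|h_m(x)|=O(\lambda\bar rL^{\kappa/2})=O\big(1/(M\log L)\big),$$
which closes the induction. □

### Router Selection

Fix $x\in\mathcal X$, and put $\tilde\rho=\rho(2\sigma_0^2)^{\kappa/2}$.

**Lemma 5.** *Whp, $\max_mS_m(x)\ge(1-o(1))\tilde\rho V$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a label $y^*$ with $\mathbb P(y^*\mid x)\ge1/2$. By Definition 3 there are a neighborhood $U$ of $x$ and a spherical cap $U'$ such that
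$$y^*\varphi(x';\omega)\langle x',x\rangle\ge(1-\varepsilon)\rho\quad\text{for }(x',\omega)\in U\times U'.$$
By regularity, $p_0=\mathbb P(x_i\in U,\,y_i=y^*)$ is a positive constant.

Write $r=r^*$. Call an expert *good* if:

- exactly $r$ examples are possible for it, and these are all certain for it and lie in $U\times\{y^*\}$;
- its initial weights have direction in $U'$ and squared norm at least $2\sigma_0^2(1-\varepsilon)E(r)$.

The second condition has probability $p_w\ge e^{-(1-\varepsilon)E(r)-o(L)}$. An expert is good with probability
$$p_g=\binom Nr(p_0p_{\rm cer})^r(1-p_{\rm pos})^{N-r}p_w .$$
By (4), $M\ge N$ and $r=o(L)$, we have $Mp_g\ge e^{\varepsilon E(r)-o(L)}$. This tends to infinity by Lemma 2.

Two good experts use disjoint sets of examples. So two given experts are both good with probability at most
$$\binom Nr^2(p_0p_{\rm cer})^{2r}\big(1-2p_{\rm pos}+6M^{-2}\big)^{N-2r}p_w^2\le(1+o(1))p_g^2 .$$
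By Chebyshev's inequality, a good expert exists whp. By (5), its score is at least $(1-\varepsilon)^{1+\kappa/2}\tilde\rho V-o(V)$. Since $\varepsilon$ is arbitrary, the lemma follows. □

**Lemma 6.** *Let $\hat r=|I_{m(x)}|$. Then $\hat r\ge1$ whp, and $\hat rE(\hat r)_+^{\kappa/2}/V\to1$ in probability. For each $\varepsilon>0$, the fraction of $i\in I_{m(x)}$ with $\|x_i-x\|\le\varepsilon$ and $y_i=\hat y(x)$ tends to $1$ in probability.*

*Proof.* By (5) and Lemma 5, $\hat r\ge1$ whp. Let $w=\|w\|\omega$ be the initial weights of the selected expert. Put $A_i=y_i\varphi(x_i;\omega)\langle x_i,x\rangle/\rho\le1$, and let $\bar A$ be the average of $A_i$ over $I_{m(x)}$. Lemmas 2–5 give, whp,
$$(1-o(1))\tilde\rho V\le\hat r\rho\|w\|^\kappa\bar A,\qquad \hat r\rho\|w\|^\kappa\le\tilde\rho\,\hat rE(\hat r)_+^{\kappa/2}+o(V)\le(1+o(1))\tilde\rho V .$$
These force the first limit. They also give $\bar A\to1$ and $\|w\|^\kappa\ge cV/\bar r\ge cL^{\kappa/2}$.

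Fix a small $\zeta>0$. All but a vanishing fraction of the examples have $A_i\ge1-\zeta$, and hence $|\langle x_i,x\rangle|\ge1-\zeta$. Since $\mathcal X$ is compact and has no antipodal pair, this inner product is positive. Thus $\|x_i-x\|^2\le2\zeta$ and $y_i\varphi(x_i;\omega)\ge(1-\zeta)\rho$. Uniform continuity gives $y_i\varphi(x;\omega)\ge\rho/2$. The last claim of Lemma 4 then gives $\hat y(x)=y_i$. □

### Generalization Results

*Proof of Theorem 1.* We have
$$\mathrm{Err}=\tfrac12-\tfrac12\mathbb E[(2q(x)-1)\hat y(x)]+\tfrac12\mathbb P(\hat y(x)=0).\tag{6}$$
The last term vanishes by Lemma 6. By dominated convergence, it suffices to find the limit of $\mathbb E\hat y(x)$ for each fixed $x\in\mathcal X$.

(a) If $\delta=\infty$, then $\bar r=1$ for large $N$. Otherwise $\bar r$ is bounded and $E(j)/L\to1-(j-1)\delta$. By Lemma 6, whp $\hat r$ maximizes $g(j)=j^{2/\kappa}(1-(j-1)\delta)$. Rearranging shows that $g(j+1)-g(j)$ has the sign of $\delta_j-\delta$. So whp $\hat r$ equals the integer $r$ in the statement.

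Since $r$ is fixed, Lemma 6 shows that all $r$ examples converge to $x$ and whp carry the label $\hat y(x)$. On that event,
$$\hat y(x)\tanh(\Lambda_{m(x)}/2)=\frac{\prod_iq(x_i)-\prod_i(1-q(x_i))}{\prod_iq(x_i)+\prod_i(1-q(x_i))}.$$
Lemma 1 and the continuity of $q$ give
$$\mathbb E\hat y(x)\to\frac{q(x)^r-(1-q(x))^r}{q(x)^r+(1-q(x))^r}.$$
Substituting in (6) yields $R_r$.

(b) Here $E(j)/L\to1$ for each fixed $j$, so $V/L^{\kappa/2}\to\infty$. Since $E\le L$, Lemma 6 gives $\hat r\to\infty$ in probability. The function $\operatorname{logit}q$ is bounded and continuous, so Lemma 6 also gives $\hat y(x)\Lambda_{m(x)}/\hat r\to\operatorname{logit}q(x)$. By Lemma 1, $\mathbb E\hat y(x)\to\operatorname{sign}(2q(x)-1)$ whenever $q(x)\ne1/2$.

(c) A continuous $\{0,1\}$-valued $q$ is constant near $x$. By Lemma 6, $\hat y(x)$ is whp the label of an example in that neighborhood, and so is correct. □

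*Proof of Proposition 1.* Choose unit vectors $x_1\ne x_2$ so close that $|\varphi(x_1;\omega)\langle x_1,x_2\rangle-\varphi(x_2;\omega)|\le\rho/10$ for all unit $\omega$. Give mass $3/4$ to $(x_1,1)$ and mass $1/4$ to $(x_2,-1)$.

The single batch is routed uniformly. By Chernoff's bound, whp every expert receives $(\frac34+o(1))N/M$ copies of $x_1$ and $(\frac14+o(1))N/M$ copies of $x_2$. Put $H=\tilde\rho(\log M)^{\kappa/2}$. By Gaussian tail bounds, whp both $\max_m\rho\|w_m^{(0)}\|^\kappa$ and $\max_m\varphi(x_2;w_m^{(0)})$ equal $(1+o(1))H$. Then $\chi_i=1+o(1)$, and (3) gives
$$\Big|\tfrac MNS_m(x_2)-\tfrac12\varphi(x_2;w_m^{(0)})\Big|\le\big(\tfrac3{40}+o(1)\big)H\quad\text{for all }m .$$
The selected expert therefore has $\varphi(x_2;w^{(0)})\ge(0.7-o(1))H$. One bounded step does not change the sign of its output, so whp $x_2$ is misclassified. □

*Proof of Corollary 1.* On $\mathcal E$, the scores and the expert outputs depend only on the $\mathcal E$-components of the parameters. The other examples contribute no gradient to these components. They can only shorten the normalized step in $\mathcal E$, and Lemmas 2–6 use only an upper bound on that step.

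In Lemma 1, let $Q$ negate the $\mathcal E$-components, and negate only the labels of examples in $\mathcal E$. All margins and gradient norms are again preserved. The identity thus holds with $I_m$ restricted to these examples, and the proof of Theorem 1 applies. □

*Proof of Theorem 3.* Condition on the inputs, the initial weights and the router's randomness, and reveal the labels in order. Each assignment is determined before its label is revealed.

Write $t_i=\operatorname{logit}q(x_i)$. The increment $y_it_i$ lies in $[-b,b]$ and has mean $t_i\tanh(t_i/2)\in[0,b^2/2]$. So $\Lambda_m$ is the sum of a martingale $X_m$ and a drift in $[0,b^2\bar n/2]$.

By Hoeffding's lemma, $\exp(sX_m-s^2b^2|I_m|/2)$ is a supermartingale for each real $s$, where $I_m$ holds the examples assigned so far. Hence $\mathbb Ee^{sX_m}\le e^{s^2b^2\bar n/2}$, and therefore $\mathbb E\max_m|X_m|\le b\sqrt{2\bar n\log(2M)}$. Since also $|\Lambda_m|\le b\bar n$, we get $\mathbb E\max_m|\Lambda_m|\le\Gamma$.

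Lemma 1 and Jensen's inequality give $|\mathbb E\hat y(x)|\le\tanh(\Gamma/2)$. Substituting in (6) and using $\mathbb E|2q-1|=1-2R^*$ proves the bound. □

**Remark** (Sharpness). Let $\operatorname{logit}q\equiv\pm b$. Take $f(x;w)=w$ and $w^{(0)}=0$, and give each expert $\bar n$ examples one at a time with the update $w\leftarrow w+y_i$. The margins of expert $m$ sum to $(w_m^2-\bar n)/2$, so a margin-driven router can select the largest $|w_m|$. If $M\to\infty$ and $\bar n\ge\log M$, binomial tail bounds show that this maximum is at least $c\sqrt{\bar n\log M}$ whp. Since $\Lambda_m=\pm bw_m$, Lemma 1 shows that the prediction is whp the Bayes label once $b^2\bar n\log M\to\infty$.

### Clustered Data

We now assume the hypotheses of Theorem 2. A *token* is a pair $(i,t)$ of an example and a step. Attach to each token an independent draw $w_{i,t}$ of initial weights. When a token is the first to reach an expert, use its draw as that expert's initialization. This preserves the law of the run, because an expert's weights have no effect before its first visit. Put $a_{i,t}=y_if(x_i;w_{i,t})$.

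Let $\mathcal T$ consist of all tokens if $\eta_r$ is fixed, and of the tokens with $t=0$ if $\eta_r=\Theta(M^2)\eta$. In this subsection $L=\log|\mathcal T|$, so $L\to\infty$ and $L=O(\log d)$.

A *query* is a training input or the test input. The *winner* of a query $x$ is the token of $\mathcal T$ that maximizes $a_{i,t}\langle x_i,x\rangle$. It is almost surely unique.

**Lemma 7.** *Condition on the data and the draws, and suppose that this maximum is positive for every query. Then the following hold with probability tending to $1$ as $M\to\infty$.*

- *The tokens of $\mathcal T$ reach distinct experts.*
- *The test input is routed to the expert of its winner.*
- *Any further token that this expert receives is a training input with the same winner.*

*Proof.* In this proof, asymptotic notation refers to $M$ alone. All margins are $O(1)$.

Suppose $\eta_r$ is fixed. Induction over the $T$ steps gives $h_m=O(1/M)$. The integral in (4), with shift $O(1/M)$, shows that each token reaches any given expert with conditional probability $O(1/M)$. So whp all tokens reach distinct experts. By (3), $S_m(x)$ then tends to $a_{i,t}\langle x_i,x\rangle$ for the expert of $(i,t)$, and uniformly to $0$ for the other experts.

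Suppose $\eta_r=\Theta(M^2)\eta$, so that $\lambda=\Theta(M)$. Whp the first batch reaches distinct experts. After that step, by (3), the winner of each query leads all other experts by at least $cM$.

While these leads exceed $cM/2$, every training input goes to the expert of its winner, and its softmax weight there is $1-O(Me^{-cM/2})$. The next router step therefore has size $O(M^3e^{-cM/2})$. So the leads persist for all $T$ steps. □

It remains to study the winners as $d\to\infty$. Put $\nu=\sqrt{\log d/d}$. By Gaussian concentration, whp every noise patch of the $n+1$ examples has norm $\sigma_p+o(1)$, and has inner product $O(\nu)$ with every signal vector and every other noise patch. We work on this event.

The *type* of an example consists of $k,k',y,\epsilon$ and the positions of its three signal patches. For an input $x$ with amplitudes $\alpha,\beta,\gamma$, let $s(x)=\alpha\bar\alpha+\beta\bar\beta+\gamma\bar\gamma$.

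**Lemma 8.** *Let $x,x'$ be distinct examples. If their types agree, then $0<\langle x',x\rangle\le s(x)+o(1)$. Otherwise $|\langle x',x\rangle|\le s(x)-c$.*

*Proof.* Noise patches contribute $o(1)$.

Suppose $x'$ is in the cluster of $x$. The three signal patches of $x$ contribute terms in $\{0,\pm\alpha\alpha'\}$, $\{0,\beta\beta'\}$ and $\{0,\pm\gamma\gamma'\}$. All three are positive exactly when the types agree. Otherwise one term vanishes or two have opposite signs, which costs at least $C_1^2$.

Suppose $x'$ is in another cluster. The center term vanishes, and the other two total at most $\max(\alpha\bar\gamma+\gamma\bar\alpha,\gamma\bar\gamma)$ in absolute value. By (2), this is at most $s(x)-c$. □

For a token $(i,t)$ with draw $w$, write $x_i^{(p)}=b_pe_p$ with $b_p>0$ and $\|e_p\|=1$. Put $g_{j,p}=y_i\langle w_{j,p},e_p\rangle/\sigma_0$. Then
$$a_{i,t}=\sigma_0^3\sum_{j,p}b_p^3g_{j,p}^3 .$$
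Given the data, the vectors $g$ of different tokens are independent centered Gaussians with covariance $I+O(\nu)$, under either initialization. Let $b_*=\max(\bar b,\sigma_p)$ and $A=\sigma_0^3b_*^3(2L)^{3/2}$.

**Lemma 9.** *Whp every query has a positive maximum and a winner of its own type. Moreover, the winner of the test input has $a_{i,t}=(1+o(1))A$, and for some $(j^*,p^*)$,*
$$b_{p^*}=b_*+o(1),\qquad g_{j^*,p^*}=(1+o(1))\sqrt{2L},\qquad g_{j,p}=o(\sqrt L)\ \text{ for }(j,p)\ne(j^*,p^*).$$

*Proof.* By a union bound, whp all tokens of $\mathcal T$ have $\|g\|^2\le(2+o(1))L$. Hence $|a_{i,t}|\le(1+o(1))A$.

Fix a type and $\varepsilon>0$. Whp a constant fraction of the tokens have this type and amplitudes within $\varepsilon$ of their upper ends. For such a token, let $p$ be its longest patch. Consider the event that $g_{1,p}\in[\sqrt{2(1-\varepsilon)L},\sqrt{2L}]$ and all other coordinates lie in $[-1,1]$. Since $L\nu\to0$, it has probability at least $|\mathcal T|^{-1+\varepsilon-o(1)}$. So whp it occurs for some token. That token scores at least $(1-O(\varepsilon))As(x)$ on every query $x$ of its type.

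There are finitely many types and $\varepsilon$ is arbitrary, so whp every query has maximum at least $(1-o(1))As(x)$. If a query is won by its own example, the types agree trivially. Otherwise Lemma 8 forces equal types and $a_{i,t}\ge(1-o(1))A$.

Finally, $a_{i,t}\le\sigma_0^3\|g\|^2\max_{j,p}b_p^3g_{j,p}$. So some coordinate has $b_p^3g_{j,p}\ge(1-o(1))b_*^3\sqrt{2L}$. Together with $b_p\le b_*+o(1)$ and the bound on $\|g\|$, this gives the last claim. □

*Proof of Theorem 2(a).* Since $\sigma_p<\bar b$, the patch $p^*$ is a signal patch. By Lemmas 7 and 9, every example seen by the selected expert has the type of the test example $(x,y)$. All these examples share the label $y$ and the direction $e_p$ of each signal patch.

For a signal patch, every update of $w_{j,p}$ is thus a nonnegative multiple of $ye_p$. So $y\langle w_{j,p},e_p\rangle$ never decreases. By Lemma 9, the signal patches contribute at least $(1-o(1))\sigma_0^3C_1^3(2L)^{3/2}$ to $yf(x;w^{(T)})$.

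The selected expert depends on the test noise, so we bound the noise contribution over all candidates. Fix $\varepsilon>0$. By Markov's inequality, whp at most $e^{O(\varepsilon L)}$ tokens of $\mathcal T$ have $a_{i,t}\ge(1-\varepsilon)A$, and the winner is among them.

The final weight vectors of their experts are independent of the test example. Whp they have norm at most $2\sigma_0\sqrt d+\eta T\le3\sigma_0\sqrt d$. Their inner products with the test noise patches are then Gaussian with variance $O(\sigma_0^2)$. By a union bound, whp all of these are $O(\sigma_0\sqrt{\varepsilon L})$.

The noise patches therefore contribute $O(\sigma_0^3(\varepsilon L)^{3/2})$. For small $\varepsilon$ the signal dominates, so $x$ is classified correctly. Apart from Lemma 7, these probability bounds are uniform in $M$. □

*Proof of Theorem 2(b).* Now $p^*$ is a noise patch of the winning example $x_i$, and the selected expert was updated exactly once. Condition on all the data, including the test example. We show that selection leaves the weights relevant to $x$ asymptotically unbiased.

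*Coordinates.* Fix a token and a pair $(j^*,p^*)$ with $p^*$ a noise patch. Consider the Gaussian variables $\langle w_{j,p},e\rangle/\sigma_0$, where $e$ is the direction of patch $p$ of either $x_i$ or $x$. Extend $z=g_{j^*,p^*}$ to a standard Gaussian basis $(z,\zeta)$ of their span, which has dimension at most $2JP$. Patch $p^*$ of $x_i$ is nearly orthogonal to all other patches. So each of the other variables equals $O(\nu)z+\langle u,\zeta\rangle$ for a fixed vector $u$ with $\|u\|\le1$.

Whp all tokens have $z^2+\|\zeta\|^2\le(2+o(1))L$. By Lemma 9, we can choose $\varepsilon_d\to0$ with $\varepsilon_d\sqrt L\to\infty$ such that the following holds whp. For exactly one pair $(j^*,p^*)$, the winner lies in
$$\mathcal R=\{\sqrt L\le z\le2\sqrt L,\ \|\zeta\|\le\varepsilon_d\sqrt L\},$$
and $a_{i,t}=\sigma_0^3b_{p^*}^3z_0^3$ with $z_0\in[1.3\sqrt L,1.5\sqrt L]$.

*Conditioning.* Condition on the draws of all other tokens, on $(z,\zeta)\in\mathcal R$, and on such a value $z_0$. This determines whether the token wins. Write $a_{i,t}=\sigma_0^3\Psi(z,\zeta)$. On $\mathcal R$,
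$$\Psi=b_{p^*}^3z^3+O(1+\|\zeta\|^3),\qquad\partial_z\Psi=3b_{p^*}^3z^2+o(1).$$
So for each $\zeta$ in the ball $\|\zeta\|\le\varepsilon_d\sqrt L$, the constraint has a unique solution $z(\zeta)=z_0+O((1+\|\zeta\|^3)/L)$ in $\mathcal R$. The conditional density of $\zeta$ on that ball is proportional to
$$\frac{e^{-\|\zeta\|^2/2-z(\zeta)^2/2}}{\partial_z\Psi(z(\zeta),\zeta)}\;\propto\;(1+o(1))\exp\Big(-\tfrac12\|\zeta\|^2+O\big((1+\|\zeta\|^3)/\sqrt L\big)\Big).$$
The error in the exponent is $o(1+\|\zeta\|^2)$. By dominated convergence, the law of $\zeta$ is within $o(1)$ of a standard Gaussian in total variation, uniformly in the conditioning.

*The update.* The gradient block of $w_{j,p}$ has norm proportional to $b_p^3g_{j,p}^2$. Each block other than $(j^*,p^*)$ therefore moves by $O(\eta(1+\|\zeta\|^2)/L)$, which is $o(\sigma_0)$ in probability. The block $(j^*,p^*)$ moves along $e_{p^*}$, which changes its inner product with the test patch by $O(\eta\nu)$. Hence, in probability,
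$$f(x;w^{(T)})/\sigma_0^3=\sum_{j,p}\|x^{(p)}\|^3\langle u_{j,p},\zeta\rangle^3+o(1).$$

The sum is odd in $\zeta$. The variables $\langle u_{j,p},\zeta\rangle$ are asymptotically independent standard normals, and the coefficients are bounded above and below, so no mass accumulates at zero. The prediction is therefore correct with probability $\frac12+o(1)$. □
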